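\documentclass[12pt]{article}
\usepackage[a4paper, margin=0.98in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\renewcommand{\epsilon}{\varepsilon}
\newcommand{\E}{\mathcal{E}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\hub}{\mathsf{hub}}
\newcommand{\fringe}{\mathsf{fringe}}
\newcommand{\void}{\mathsf{void}}

\begin{document}
\title{The Price of Stability of Symmetric Hypergraphical Games is Uncomputable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A symmetric $r$-player game with positive integer payoffs is played on every hyperedge of an $r$-uniform hypergraph. We determine which numbers arise as the worst-case price of stability of such a game, with respect to pure Nash equilibria. For every $r\ge2$, among games that have a pure equilibrium on every hypergraph, these numbers are exactly the lower semicomputable reals $\alpha\ge1$. The same holds for exact potential games when the maximum degree is bounded by a large enough constant ($17$ for graphs). In both settings the price of anarchy is a computable rational. In contrast, the price of stability of a single game can be an uncomputable number, and no algorithm approximates the price of stability within a constant factor. The games we construct treat all players alike, but are not invariant under renaming the actions.
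\end{abstract}

\section{Introduction}

A large strategic interaction is often made of many copies of a small one. The players are the vertices of a hypergraph, one symmetric constituent game is played on each hyperedge, and every player picks a single action, or color, and collects the sum of her payoffs. A natural way to judge the constituent game is by the welfare that selfish behavior loses on the least favorable hypergraph. There are two standard measures of this loss:
\begin{itemize}
\item
The {\em price of anarchy} (PoA) compares the optimal welfare with the welfare of the worst equilibrium.
\item
The {\em price of stability} (PoS) compares it with the welfare of the best equilibrium. This is the loss that remains when a planner may propose an outcome but cannot enforce it.
\end{itemize}

R.~Smorodinsky and S.~Smorodinsky \cite{SS17} bound the PoA of two constituent games of mis-coordination. They propose to study other utility functions and other families of hypergraphs, and they point to the PoS for a game whose PoA is unbounded. One would like to carry out this program for all constituent games at once. The game is a finite table of integers, and the question is how to read its worst-case efficiency off the table.

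For the PoA this can be done by linear programming, and the answer is always rational. In this paper we show that for the PoS it cannot be done at all, and we determine exactly which numbers occur. By examining one hypergraph after another, one obtains a computable non-decreasing sequence of rationals that converges to the PoS. We prove that there is no other restriction: {\em every} number $\alpha\ge1$ that is the limit of such a sequence is a price of stability. This holds for pure equilibria, for each hyperedge size $r\ge2$, and in two settings:
\begin{itemize}
\item
on the family of all $r$-uniform hypergraphs, for games that have a pure equilibrium on each of them;
\item
on the $r$-uniform hypergraphs of maximum degree at most a large enough constant, for games with an exact potential.
\end{itemize}
For example, there is a symmetric two-player game whose PoS on graphs encodes the halting problem. Also, given a symmetric two-player potential game, no algorithm can tell whether every graph of maximum degree at most $17$ has an optimal equilibrium, or some such graph loses $99\%$ of the optimal welfare in all of its equilibria. It follows that every sound, mechanically checkable method for proving upper bounds on the PoS fails badly on some game.

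The constituent games in \cite{SS17} have a second symmetry, invariance under renaming the colors. Our games do not have it, and we make no uncomputability claim for that subclass.

It is easy to make a game simulate a Turing machine on a labeled grid. The difficulty is that the PoS is a worst case over {\em all} hypergraphs of the family. These carry no labels, most of them look nothing like a grid, and a player's best replies do not even reveal her degree. We design games in which players are rewarded for accurate reports about their surroundings. Where the hypergraph is a true grid, the reports force the players either to run a prescribed computation, whose output determines the welfare, or to do no better. Everywhere else the players are able to exhibit a defect, which excuses them from the computation. Vertices of large degree are excused by a randomized certificate.

\subsection{Related literature}

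Graphical games are due to Kearns, Littman and Singh \cite{KLS01}, and hypergraphical games to Papadimitriou and Roughgarden \cite{PR08}. The PoA originates in \cite{KP09}. For its study in clustering games on graphs and hypergraphs see \cite{KS20,SS17}. There are general methods that determine the PoA of wide classes of games, notably smoothness \cite{Rou15} and linear programming \cite{NR10,Bil18,PCM18}. Our Theorem~\ref{thm-poa} is an application of the latter method and is included for comparison.

The PoS goes back to \cite{CSS04,ADK08}. The usual way to bound it is to analyze an optimizer of the potential. This gives tight results in some classes, such as polynomial congestion games \cite{CG16}. Christodoulou et al.\ \cite{CGGS18} remark that it is the only general technique known. There are also hardness results for equilibria of one given graphical game \cite{GGS05}, but those problems are decidable by exhaustive search. We know of no earlier uncomputability result for the PoS, and of no description of its possible values.

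The form of our main theorem is modeled on the theorem of Hochman and Meyerovitch \cite{HM10} that the entropies of multidimensional shifts of finite type are the non-negative upper semicomputable reals. We also borrow from them the idea of representing a number as the density of marked cells in a computation. Simulating machines by local constraints is classical \cite{Ber66}, and undecidable extremal problems about graphs appear in \cite{HN11,Cso12}.

Several of our tools come from distributed computing. These are the tree of walks seen by an anonymous vertex \cite{Ang80,YK96}, locally checkable labelings and proofs \cite{NS95,GS16}, and chains of pointers that lead to a defect of the input graph \cite{BBOS20}. Reports are rewarded by Brier's quadratic scoring rule \cite{Bri50}. All the properties of these tools that we need are proved below.

\subsection{Organization of the paper}
Section~\ref{sec:model} sets up the model and Section~\ref{sec:results} states the results. The construction occupies Sections~\ref{sec:comp}--\ref{sec:games}, and Section~\ref{sec:poa} treats the PoA. Section~\ref{sec:discussion} lists the questions that remain open.

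\section{Model}
\label{sec:model}

All hypergraphs $H=(V,\E)$ are finite and non-empty, and have no repeated hyperedges and no isolated vertices. We write $\E(v)$ for the set of hyperedges containing $v$, and $\deg(v)=|\E(v)|$. The {\em volume} of $U\subseteq V$ is $\vol(U)=\sum_{v\in U}\deg(v)$, and $\vol(H)=\vol(V)$. Let $\HH_r$ be the family of $r$-uniform hypergraphs, and let $\HH_{r,\Delta}$ consist of those with maximum degree at most $\Delta$.

A {\em walk} of length $t\ge0$ is a sequence $v_0,e_1,v_1,\ldots,e_t,v_t$ in which $v_{s-1}$ and $v_s$ are distinct members of the hyperedge $e_s$. A walk may repeat vertices and hyperedges. Neighbors, distances and connectivity are defined by walks.

A {\em constituent game} $\Gamma$ for $r$ players consists of a finite set of colors and a positive integer $u(a,\lambda)$ for every color $a$ and every multiset $\lambda$ of $r-1$ colors. Given a coloring $c$ of the vertices of $H\in\HH_r$, put
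$$
u_v(c)=\sum_{e\in\E(v)}u\big(c(v),c(e\setminus\{v\})\big),\qquad SW(c)=\sum_{v\in V}u_v(c),
$$
where $c(e\setminus\{v\})$ is a multiset. The coloring is an {\em equilibrium} if no vertex can strictly increase its utility by changing its own color. Thus equilibria are always pure Nash equilibria.

We say that $\Gamma$ has an {\em exact potential} if there is a function $\psi$ on multisets of $r$ colors such that $u(a,\lambda)-\psi(\lambda+a)$ does not depend on $a$. In that case a coloring that maximizes $\sum_{e}\psi(c(e))$ is an equilibrium \cite{MS96}.

Let $O(H)$ be the largest welfare of a coloring of $H$. Let $NE^+(H)$ and $NE^-(H)$ be the largest and the smallest welfare of an equilibrium. If $\Gamma$ has an equilibrium on every member of a family $\mathcal H$, define
$$
PoS(\mathcal H,\Gamma)=\sup_{H\in\mathcal H}\frac{O(H)}{NE^+(H)},\qquad
PoA(\mathcal H,\Gamma)=\sup_{H\in\mathcal H}\frac{O(H)}{NE^-(H)}.
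$$
Both are finite, because the payoffs are positive. Neither changes when the payoffs are scaled, so we may use positive rational payoffs in our constructions.

A real number is {\em lower semicomputable} if it is the limit of a non-decreasing sequence of rationals printed by some program.

\section{Results}
\label{sec:results}

Fix $r\ge2$. Let $p_0<p_1<p_2<p_3$ be the four smallest primes that are at least $r+4$, and put $\Delta_r=p_3$. In particular $\Delta_2=17$.

\begin{thm}
\label{thm-values}
Let $r\ge2$ and $\Delta\ge\Delta_r$. For a real number $\alpha\ge1$ the following are equivalent:
\begin{enumerate}
\item
$\alpha$ is lower semicomputable.
\item
$\alpha=PoS(\HH_r,\Gamma)$ for some $\Gamma$ that has an equilibrium on every member of $\HH_r$.
\item
$\alpha=PoS(\HH_{r,\Delta},\Gamma)$ for some $\Gamma$ with an exact potential.
\end{enumerate}
\end{thm}

The games can be found effectively:

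\begin{thm}
\label{thm-effective}
Let $r\ge2$ and $\Delta\ge\Delta_r$. Given an integer $K$ and a program that prints rationals $1\le\alpha_1\le\alpha_2\le\cdots\le K$, with limit $\alpha$, one can compute:
\begin{enumerate}
\item
provided that $\alpha_1>1$, a game $\Gamma$ that has an equilibrium on every member of $\HH_r$ and satisfies $PoS(\HH_r,\Gamma)=\alpha$;
\item
a game $\Gamma'$ with an exact potential that satisfies $PoS(\HH_{r,\Delta},\Gamma')=\alpha$.
\end{enumerate}
\end{thm}

Theorem~\ref{thm-values} follows at once. Indeed, the maxima of $O(H)/NE^+(H)$ over the first $n$ hypergraphs of the family form a computable non-decreasing sequence that converges to the PoS. Conversely, a constant game realizes $\alpha=1$, and Theorem~\ref{thm-effective} realizes every lower semicomputable $\alpha>1$.

\begin{cor}
\label{cor}
Consider either of the two settings of Theorem~\ref{thm-values}. Fix rationals $1<a<b$, where $a=1$ is also allowed in the setting of potential games.
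\begin{enumerate}
\item
There is a game whose PoS is an uncomputable, and hence transcendental, number.
\item
No algorithm distinguishes the games with $PoS=a$ from the games with $PoS=b$.
\item
Every recursively enumerable set of games, all of which satisfy $PoS<b$, omits some game with $PoS=a$.
\end{enumerate}
\end{cor}

\begin{proof}
For (1) take $\alpha=1+\sum 4^{-n}$, the sum being over the indices of the halting Turing machines. Next, given a machine, let $\alpha_n=b$ if it halts within $n$ steps and $\alpha_n=a$ otherwise. Theorem~\ref{thm-effective} produces a game whose PoS is $b$ if the machine halts and $a$ if it does not. This proves (2). It also proves (3), since the non-halting machines are not recursively enumerable.
\end{proof}

Part (3) applies to the set of games for which a given sound proof system establishes $PoS<b$. The PoA behaves very differently:

\begin{thm}
\label{thm-poa}
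Let $\mathcal H$ be $\HH_r$ or $\HH_{r,\Delta}$, and let $\Gamma$ have an equilibrium on every member of $\mathcal H$. Then $PoA(\mathcal H,\Gamma)$ is rational and can be computed from $\Gamma$. Every rational that is at least $1$ occurs.
\end{thm}

The next three sections prove Theorem~\ref{thm-effective}. Throughout them we put
$$
\theta=1-\frac1{2K},\qquad \beta_n=\frac{1-1/\alpha_n}{\theta},\qquad \beta=\lim_{n}\beta_n .
$$
Then $0\le\beta<1$ and $1-\theta\beta=1/\alpha$. The optimal welfare will always be $\vol(H)$. In the best equilibrium of the worst hypergraphs, a $\beta$ fraction of the volume will lose a $\theta$ fraction of its contribution.

\section{A computation inside a hypergraph}
\label{sec:comp}

We first represent $\beta$ as a density in a table that obeys a local rule.

\begin{lem}
\label{lem-table}
One can compute a finite alphabet $\Sigma$, a set of {\em painted} symbols in $\Sigma$, and a map $F:(\Sigma\cup\{\bot\})^3\to\Sigma$ with the following property. Define
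$$
T(i,j)=F\big(T(i-1,j),\,T(i,j-1),\,T(i-1,j-1)\big)\qquad(i,j\ge0),
$$
where entries with a negative coordinate equal $\bot$. Then there are bits $b_j$ and integers $i_j\ge1$, for $j\ge1$, such that $T(i,j)$ is painted if and only if $j\ge1$, $b_j=1$ and $i\ge i_j$. Moreover,
\begin{equation}
\label{eq-bits}
\sum_{j=1}^h b_j\le\beta h\quad\text{for all }h,\qquad\qquad \limsup_{h\to\infty}\frac1h\sum_{j=1}^h b_j=\beta .
\end{equation}
\end{lem}

\begin{proof}
We construct a Turing machine with one two-way tape, initially blank. The machine never halts, its head moves in every step, and its first move is to the right. Some of its left-moving transitions are flagged. Let $b_j=1$ if the $j$-th left move is flagged, and let $i_j$ be the number of right moves that precede that move.

The machine works in stages $s=2,4,8,\ldots$. In stage $s$ it runs the program for $\beta_1,\beta_2,\ldots$ for $s$ steps. It takes the last value $\beta'$ printed, or $0$ if there is none, and computes $f=\lfloor\beta's\rfloor$. It then lays out a block of squares numbered $0,\ldots,s$ and marks the squares $1,\ldots,f$. All this takes $s^{O(1)}$ steps, none of them flagged. Finally the head crosses the block to the right and back $2^s$ times. The round trips are counted in binary on a second track of the block, and the counter is incremented during each rightward crossing. On the way back, the moves that leave a marked square are flagged.

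Stage $s$ thus contributes some zeros followed by $2^s$ copies of the word $0^{s-f}1^f$. Since $f\le\beta s$, the first part of \eqref{eq-bits} holds. Only $2^{s/2}s^{O(1)}$ bits precede these $s2^s$ bits, and $f/s\to\beta$. This gives the second part.

Let $T(i,j)$ record three things: the content of square $i-j$ after $i+j$ steps; the state at that time, if the head is on that square; and a paint bit as in the statement. The head is on that square exactly when it has made $i$ right moves and $j$ left moves. By parity it was not there one step earlier. So the content is determined by $T(i-1,j-1)$, and it is blank if $i=0$ or $j=0$. Away from the origin, the presence and the state of the head are determined by $T(i-1,j)$ and $T(i,j-1)$. The paint bit is $1$ exactly when $T(i-1,j)$ is painted or $T(i,j-1)$ shows a head about to make a flagged move. These rules define $F$.
\end{proof}

\noindent{\bf Cells, parents and mass:}
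Let $H\in\HH_r$ be arbitrary. A {\em cell} is a vertex of degree $p_0$. For cells $v,w$ we write $Av=w$ if the following hold: exactly one walk from $v$ has the degree sequence $(p_0,p_1,p_2,p_0)$, this walk ends at $w$, and exactly one walk from $w$ has the reversed degree sequence. We define $Bv$ in the same way with $p_3$ in place of $p_2$. Reversing walks shows that the partial maps $A$ and $B$ are injective. Those of $Av,Bv$ that are defined are the {\em parents} of $v$.

For a vertex $w$, let $N(w)$ be the number of walks of length at most $2$ from $w$ to a cell. Let $s(w,v)$ be the fraction of these walks that end at the cell $v$, or $0$ if $N(w)=0$. The {\em mass} of a cell $v$ is
$$
\mu(v)=\sum_{w\in V}\deg(w)\,s(w,v).
$$
Equivalently, $\mu(v)$ is the sum of $\deg(w)/N(w)$ over all walks of length at most $2$ from $v$, where $w$ is the end of the walk. For a set $Z$ of cells put $\mu(Z)=\sum_{v\in Z}\mu(v)$. Note that $\mu(Z)\le\vol(H)$.

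\medskip
\noindent{\bf Grids:}
For $m,n\ge2$ we define the {\em grid} $G_{m,n}\in\HH_{r,\Delta_r}$. Start from a skeleton graph on the points $(i,j)$, $0\le i\le m$, $0\le j\le n$, each with target degree $p_0$. For $i\ge1$, join $(i,j)$ to $(i-1,j)$ by a path whose two inner vertices have target degrees $p_1,p_2$, in this order. For $j\ge1$, join $(i,j)$ to $(i,j-1)$ in the same way, with $p_1,p_3$. Extend each skeleton edge to a hyperedge by adding $r-2$ new vertices.

Next attach a {\em clique} to each skeleton vertex $v$. That is, take $r$ new vertices and add all the $r$-subsets of the set formed by them and $v$. The degree of $v$ is now at most $r+4$. Bring it to its target by adding hyperedges, each consisting of $v$ and $r-1$ new vertices.

The grid is connected. Its skeleton vertices have prime degree, and all other vertices have degree $1$ or $r$. Its cells are the points $(i,j)$, with $A(i,j)=(i-1,j)$ for $i\ge1$ and $B(i,j)=(i,j-1)$ for $j\ge1$. The mass of a cell depends only on which of the four possible paths at that cell are present. In particular all cells with $0<i<m$ and $0<j<n$ have the same mass $\mu_0>0$, which depends only on $r$. Every vertex is within distance $2$ of a cell, so the masses add up to the volume. Hence
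\begin{equation}
\label{eq-vol}
\vol(G_{m,n})=\mu_0mn+O_r(m+n).
\end{equation}

\noindent{\bf Sound cells:}
A cell $v$ of an arbitrary $H\in\HH_r$ is {\em sound} if one of the following holds:
\begin{itemize}
\item
$Av$ and $Bv$ are both defined, $ABv$ and $BAv$ are defined and equal, and $\mu(v)=\mu_0$;
\item
$Av$ and $Bv$ are not both defined, and neither $ABv$ nor $BAv$ is defined.
\end{itemize}
In $G_{m,n}$ all the cells with $i<m$ and $j<n$ are sound.

\begin{lem}
\label{lem-coord}
Let $Z$ be a set of sound cells of $H$, ordered so that all the parents of each member are earlier members of $Z$. Then every $v\in Z$ can be given coordinates $(i,j)$, with $i,j\ge0$, so that:
\begin{enumerate}
\item
$Av$ is defined if and only if $i\ge1$, and then has coordinates $(i-1,j)$. Likewise $Bv$ is defined if and only if $j\ge1$, and then has coordinates $(i,j-1)$.
\item
The set $Z^\bullet$ of those $v\in Z$ for which $T(i,j)$ is painted satisfies $\mu(Z^\bullet)\le\beta\mu(Z)$.
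\end{enumerate}
\end{lem}

\begin{proof}
(1) Let $i(v)$ be the number of times that $A$ can be applied to $v$, and define $j(v)$ in the same way from $B$. We show by induction along the order that $j(Av)=j(v)$ whenever $Av$ is defined. If $Bv$ is undefined then so is $BAv$, and both numbers are $0$. Otherwise
$$
j(Av)=1+j(BAv)=1+j(ABv)=1+j(Bv)=j(v),
$$
where the third equality is the induction hypothesis for $Bv$. The proof of $i(Bv)=i(v)$ is symmetric.

(2) Since $B$ is injective, $Z$ splits into chains $v_0,\ldots,v_h$ with $Bv_j=v_{j-1}$ and with coordinates $(i,0),\ldots,(i,h)$. A chain with $i=0$ does not meet $Z^\bullet$. If $i\ge1$, each of $v_1,\ldots,v_h$ has mass $\mu_0$. At most $\beta h$ of them lie in $Z^\bullet$, by \eqref{eq-bits}, and $v_0\notin Z^\bullet$. Now sum over the chains.
\end{proof}

\section{Honest colorings}
\label{sec:honest}

A color will have two parts. The {\em label} is a vertex's description of its surroundings, and the {\em report} is its description of its neighbors' labels.

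For part 1 of Theorem~\ref{thm-effective} put $\epsilon=\beta_1/2$, and for part 2 put $\epsilon=1$. Let
$$
D=\max\{\Delta,\lceil 8\Delta_r^2/\epsilon\rceil\},\qquad q=(rD)^{13}.
$$

\noindent{\bf Labels:}
A {\em tag} consists of an {\em identifier} in $[q]$, a {\em name} in $[q]$ and a {\em status}. There are two kinds of statuses:
\begin{itemize}
\item
The {\em transparent} statuses are the symbols of $\Sigma$, together with $\ast$ (excused) and $\dagger$ (gives up).
\item
The {\em opaque} statuses are $\hub$ (has certified a large degree), $\fringe$ (is next to a hub) and $\void$ (claims nothing).
\end{itemize}
We apply the words transparent and opaque also to tags and to the vertices that carry them.

Let $L_0$ be the set of tags. Let $L_{t+1}$ consist of the opaque tags and of all pairs $(x,M)$, where $x$ is a transparent tag and $M$ is a multiset of between $1$ and $D$ {\em groups}. A group is a multiset of $r-1$ elements of $L_t$. We regard $\ell\in L_t$ as a rooted tree of depth at most $t$ whose nodes carry tags. We write $\ell|_s\in L_s$ for its truncation to depth $s$, and call a tree {\em clear} if it has no opaque tag. The set of {\em labels} is $L=L_{10}$.

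Suppose that each vertex $v$ of $H$ has a tag $x(v)$, and that transparent vertices have degree at most $D$. Put $\tau_t(v)=x(v)$ if $t=0$ or $v$ is opaque. Otherwise put $\tau_t(v)=(x(v),M)$, where $M$ has one group for each $e\in\E(v)$, formed by the trees $\tau_{t-1}(w)$ with $w\in e\setminus\{v\}$. This is the tree of walks of length at most $t$ from $v$, cut at opaque vertices.

The definitions of Section~\ref{sec:comp} can be applied to any clear tree. The degree of a node is its number of groups, and the walks from a node are its downward paths. For the mass we use the second formula, omitting any term with $N(w)=0$. In the definition of soundness, we read ``$ABv$ and $BAv$ are equal'' as ``these two nodes have the same identifier''. Deciding whether $ABv$ and $BAv$ are defined uses degrees down to depth $9$, and computing $\mu(v)$ uses degrees down to depth $4$. So depth $10$ is enough.

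Suppose that $v$ is a cell and $\tau_{10}(v)$ is clear. If $v$ is sound, then so is the root of $\tau_{10}(v)$. The converse can fail only if $ABv$ and $BAv$ are distinct vertices with the same identifier.

The status of the root of a label $\ell$ is {\em legal} in the following cases:
\begin{itemize}
\item
The status is $\dagger$.
\item
The status is $\ast$, the root is a cell, and $\ell$ contains a $\hub$ or $\fringe$ tag.
\item
The status is $\ast$, $\ell$ is clear, and the root is a cell that is not sound or has a parent of status $\ast$.
\item
The status is $\sigma\in\Sigma$, $\ell$ is clear, the root $v$ is a cell, and $\sigma=F(\sigma_1,\sigma_2,\sigma_3)$. Here $\sigma_1,\sigma_2,\sigma_3$ are the statuses of $Av,Bv,ABv$, with $\bot$ for an undefined node, and they are required to lie in $\Sigma\cup\{\bot\}$.
\end{itemize}

The {\em cost} $\kappa(\ell)\in[0,1]$ of a label is determined by $\ell|_3$. It is $0$ if $\ell|_3$ contains a $\hub$ or $\fringe$ tag. Failing that, it is $1$ if $\ell|_3$ contains a $\void$ tag. If $\ell|_3$ is clear, consider the walks of length at most $2$ from the root to a cell. Then $\kappa(\ell)$ is the fraction of them whose end has status $\dagger$ or a painted symbol, or $0$ if there are no such walks.

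\medskip
\noindent{\bf Reports:}
A {\em link} is a multiset of $r-1$ labels, and $\Lambda$ is the set of links. Fix a multiple $Q$ of $D!$ with $Q>2\Delta_r|\Lambda|$. A {\em report} is a probability distribution on $\Lambda$ whose values are multiples of $1/Q$. A pair $(\ell,\omega)$ of a label and a report is {\em admissible} if one of the following holds:
\begin{enumerate}
\item[(A1)]
The root of $\ell$ has status $\void$.
\item[(A2)]
The root has status $\hub$, and for every multiset $\nu$ of $r-1$ names, the links whose roots carry the names $\nu$ have total $\omega$-probability less than $1/\Delta_r$.
\item[(A3)]
The root has status $\fringe$, and some link in the support of $\omega$ contains a label whose root has status $\hub$.
\item[(A4)]
$\ell=(x,M)$ has a transparent root whose status is legal. The report $\omega$ is uniform on a set of links, none of which contains $\ell$. Truncating these links to depth $9$ gives exactly the multiset $M$.
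\end{enumerate}

Let $c$ assign a pair $(\ell_v,\omega_v)$ to each vertex $v$. The tag of $v$ is the tag of the root of $\ell_v$. For $e\in\E(v)$ let $\lambda_{v,e}$ be the link formed by the labels on $e\setminus\{v\}$. The {\em view} $\pi_v$ is the distribution of $\lambda_{v,e}$ for a uniformly random $e\in\E(v)$. We call $c$ {\em honest} if, for every $v$, the pair $(\ell_v,\omega_v)$ is admissible and $\omega_v$ is a report nearest to $\pi_v$ in the Euclidean norm.

If $\deg(v)\le D$, then $\pi_v$ is itself a report, and so it is the only nearest one. In general, rounding gives a report within $1/Q$ of $\pi_v$ in every coordinate. Hence a nearest report satisfies
\begin{equation}
\label{eq-net}
\|\omega_v-\pi_v\|_1\le\sqrt{|\Lambda|}\,\|\omega_v-\pi_v\|_2\le\frac{|\Lambda|}{Q}<\frac1{2\Delta_r}.
\end{equation}
The {\em total cost} of $c$ is $C(c)=\sum_{v}\deg(v)\kappa(\ell_v)$. The next lemma is the core of the proof.

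\begin{lem}
\label{lem-honest}
\mbox{}
\begin{enumerate}
\item
If $2\epsilon\le\beta$, then every $H\in\HH_r$ has an honest coloring $c$, with set of opaque vertices $X$, such that
$$
C(c)+\epsilon\vol(X)\le\beta\vol(H).
$$
For $H\in\HH_{r,D}$ this holds with $X=\emptyset$ and with no assumption on $\epsilon$. In both cases $\omega_v=\pi_v$ for all $v\notin X$.
\item
For every $\delta>0$ there is a grid $G$ on which every honest coloring $c$ satisfies $C(c)\ge(\beta-\delta)\vol(G)$.
\end{enumerate}
\end{lem}

\begin{proof}
{\bf Upper Bound:}
Call a vertex {\em heavy} if its degree exceeds $D$, and {\em light} otherwise. Let $X$ consist of the heavy vertices and their neighbors. We choose the three parts of the tags in turn.

{\em Identifiers.} From a light vertex there are fewer than $q$ walks of length at most $12$ through light vertices. So we can choose identifiers greedily in such a way that distinct light vertices joined by such a walk have different identifiers. Heavy vertices get arbitrary identifiers.

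{\em Names.} All names are chosen independently and uniformly from $[q]$. This is the only random choice in the proof. For a heavy vertex $z$ and a multiset $\nu$ of names, let $\rho(\nu)$ be the fraction of the hyperedges $e\in\E(z)$ for which $e\setminus\{z\}$ carries the names $\nu$. Call $z$ {\em lucky} if $\rho(\nu)\le1/(2\Delta_r)$ for all $\nu$.

Take distinct $e,e'\in\E(z)$ and a vertex $y\in e\setminus e'$. The two hyperedges give the same multiset only if the name of $y$ occurs on $e'\setminus\{z\}$, which has probability less than $r/q\le1/D$. Hence $\mathbb E\sum_\nu\rho(\nu)^2\le1/\deg(z)+1/D\le2/D$. By Markov's inequality, $z$ is unlucky with probability at most $8\Delta_r^2/D\le\epsilon$.

{\em Statuses.} A heavy vertex gets $\hub$ if it is lucky, and $\void$ otherwise. For each light vertex of $X$ we fix a heavy neighbor in advance. The vertex gets $\fringe$ if that neighbor is lucky, and $\void$ otherwise. So each vertex of $X$ has status $\void$ with probability at most $\epsilon$. The vertices outside $X$ that are not cells get $\dagger$.

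Call a cell outside $X$ {\em exposed} if it is within distance $10$ of $X$. For such a cell, fix a nearest vertex of $X$ as its {\em sponsor}. Starting from the empty set, build a set $Z$ by repeatedly adding a sound, unexposed cell outside $X$ all of whose parents have already been added, for as long as this is possible. By Lemma~\ref{lem-coord} each $v\in Z$ has coordinates $(i,j)$, and we give it the status $T(i,j)$.

Every sound, unexposed cell outside $X\cup Z$ has a parent outside $Z$. This parent is at distance at most $3$, so it is also outside $X$. Let the cell point to one such parent. Following the pointers from a cell $v\notin X\cup Z$, we either go on forever or stop at a cell that is exposed or unsound. Give $v$ the status $\dagger$ if we stop at an exposed cell whose sponsor has status $\void$, and give it $\ast$ otherwise. The set $Z$, the pointers and the sponsors do not depend on the names, and the status of $v$ depends on at most one sponsor. Therefore
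\begin{equation}
\label{eq-dagger}
\Pr[v\text{ has status }\dagger]\le\epsilon\qquad\text{for every cell }v\notin X\cup Z,
\end{equation}
however long the chain of pointers may be.

{\em Honesty.} Put $\ell_v=\tau_{10}(v)$ and let $\omega_v$ be a report nearest to $\pi_v$. Then $\omega_v=\pi_v$ for light $v$. Vertices of status $\hub$ satisfy (A2) by \eqref{eq-net}, and vertices of status $\fringe$ satisfy (A3). If $v\notin X$, then $v$ and its neighbors are light and have pairwise different identifiers. So the links $\lambda_{v,e}$ are distinct and none contains $\ell_v$. To obtain (A4) it remains to check that the statuses other than $\dagger$ are legal:
\begin{itemize}
\item
For $v\in Z$ the label is clear, and legality follows from part 1 of Lemma~\ref{lem-coord}.
\item
The label of an exposed cell of status $\ast$ contains the tag of its sponsor, whose status is $\hub$ or $\fringe$.
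\item
The label of an unexposed unsound cell $v$ is clear. Its root is unsound, because $ABv$ and $BAv$, if defined and distinct, have different identifiers.
\item
An unexposed sound cell of status $\ast$ has a clear label and points to a parent of status $\ast$.
\end{itemize}

{\em Cost.} We claim that every vertex $w$ satisfies
\begin{equation}
\label{eq-local}
\mathbb E\,\kappa(\ell_w)+\epsilon\cdot\mathbf 1[w\in X]\le\sum_{v\in Z^\bullet}s(w,v)+2\epsilon\Big(1-\sum_{v\in Z}s(w,v)\Big).
\end{equation}
Suppose that $w$ is within distance $3$ of $X$. Then $\kappa(\ell_w)=0$ unless a fixed nearest vertex of $X$ has status $\void$, so the left side is at most $2\epsilon$. Both sums vanish, since $Z$ is at distance more than $10$ from $X$. For any other $w$ the tree $\ell_w|_3$ is clear, and $\kappa(\ell_w)$ is the sum of $s(w,v)$ over $Z^\bullet$ and over the cells of status $\dagger$. In that case \eqref{eq-local} follows from \eqref{eq-dagger}.

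Multiply \eqref{eq-local} by $\deg(w)$ and sum over $w$. By part 2 of Lemma~\ref{lem-coord},
$$
\mathbb E\,C(c)+\epsilon\vol(X)\le\beta\mu(Z)+2\epsilon\big(\vol(H)-\mu(Z)\big)\le\beta\vol(H).
$$
So some choice of names gives the required coloring. If $H\in\HH_{r,D}$, then $X=\emptyset$ and no cell has status $\dagger$. Hence $C(c)=\mu(Z^\bullet)\le\beta\vol(H)$.

\medskip
\noindent{\bf Lower Bound:}
Let $c$ be an honest coloring of $G_{m,n}$. All degrees are at most $\Delta_r\le D$, so $\omega_v=\pi_v$ for every $v$. Each view gives some link a probability of at least $1/\Delta_r$. So no vertex has status $\hub$, and by (A3) no vertex has status $\fringe$. By (A4) and induction on the depth, every tag that occurs in a label is the tag of some vertex. Hence $\void$ is the only opaque status that occurs in any label.

{\em Clear trees are truthful.} We show by induction on $t\le10$ that if $\ell_v|_t$ is clear, then $\ell_v|_t=\tau_t(v)$. This is trivial for $t=0$, so let $t\ge1$. By (A4) the trees $\ell_w|_{t-1}$ of all the neighbors $w$ of $v$ occur in $\ell_v|_t$. So they are clear, and they equal $\tau_{t-1}(w)$. In particular all the neighbors of $v$ are transparent.

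The view $\pi_v$ is uniform on some number $d$ of links, so each of these links comes from exactly $\deg(v)/d$ hyperedges. By (A4) it suffices to prove that $d=\deg(v)$. This is obvious if $\deg(v)=1$. Otherwise $v$ lies in one of the attached cliques, and all $r+1$ vertices of this clique are transparent. Adjacent transparent vertices have different labels, by (A4). So the $r$ hyperedges of the clique at $v$ give $r$ different links, and $d\ge r\ge2$. Now $d$ divides $\deg(v)$, which is either $r$ or a prime. Thus $d=\deg(v)$.

{\em The computation is forced.} We show by induction on $i+j$ that each cell $v=(i,j)$ with $i<m$ and $j<n$ has status $T(i,j)$, $\dagger$ or $\void$. Suppose that its status is neither $\dagger$ nor $\void$. The status is legal and no label contains a $\hub$ or $\fringe$ tag, so $\ell_v$ is clear. Hence $\ell_v=\tau_{10}(v)$. Its root is sound, whatever the identifiers are, and by induction no parent has status $\ast$. So the status of $v$ is not $\ast$, and it lies in $\Sigma$. By legality, those of $Av,Bv,ABv$ that are defined have statuses in $\Sigma$. By induction these are the corresponding entries of $T$. Therefore $v$ has status $T(i,j)$.

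{\em Cost.} Let $P$ be the set of cells $(i,j)$ with $i<m$ and $j<n$ for which $T(i,j)$ is painted. Each of them has mass $\mu_0$. For any vertex $w$, either $\ell_w|_3$ is not clear and $\kappa(\ell_w)=1$, or it is clear and equals $\tau_3(w)$. In the latter case each cell of $P$ within distance $2$ of $w$ has a painted status or $\dagger$. In both cases $\kappa(\ell_w)\ge\sum_{v\in P}s(w,v)$. Consequently
$$
C(c)\ge\mu_0|P|\ge\mu_0\sum_{j=1}^{n-1}b_j\,(m-i_j).
$$
Divide the right side by \eqref{eq-vol} and let $m\to\infty$ with $n$ fixed. The lower limit is at least $\big(\sum_{j<n}b_j\big)/(n+O_r(1))$. By \eqref{eq-bits}, this exceeds $\beta-\delta$ for a suitable $n$.
\end{proof}

\section{The two games}
\label{sec:games}

It remains to choose payoffs under which equilibria are honest and welfare measures the total cost. For a report $\omega$ and a link $\lambda$ put
$$
S(\omega,\lambda)=2\omega(\lambda)-\|\omega\|_2^2\in[-1,1],\qquad S^*(\omega)=\max_{\lambda\in\Lambda}S(\omega,\lambda).
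$$
For every vertex $v$ and every report $\omega$,
\begin{equation}
\label{eq-score}
\sum_{e\in\E(v)}S(\omega,\lambda_{v,e})=\deg(v)\big(\|\pi_v\|_2^2-\|\pi_v-\omega\|_2^2\big),
\end{equation}
and $\pi_v$ does not depend on the color of $v$. Define
$$
R(c)=\sum_{v\in V}\sum_{e\in\E(v)}\big(S^*(\omega_v)-S(\omega_v,\lambda_{v,e})\big).
$$
Each term lies in $[0,2]$. The terms of $v$ vanish if $\omega_v=\pi_v$ and this distribution is uniform on its support. So the colorings in part 1 of Lemma~\ref{lem-honest} satisfy
\begin{equation}
\label{eq-R}
R(c)\le2\vol(X).
\end{equation}

We also need an optimal coloring. Let $\ell^*$ be a tag of status $\hub$. Let $\omega^*$ be uniform on $\Delta_r+1$ links with pairwise different multisets of root names, one of which consists of $r-1$ copies of $\ell^*$. The pair $(\ell^*,\omega^*)$ is admissible. On any hypergraph, the coloring $c^*$ that gives this pair to every vertex has $C(c^*)=R(c^*)=0$. It is not honest.

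Fix a rational $\eta>0$ with $2\eta\le\theta\epsilon$ and $2r^2\eta<1-\theta$. In describing a constituent game we number the players $1,\ldots,r$, and write $\lambda_j$ for the link formed by the labels of the players other than $j$.

\begin{proof}[Proof of part 1 of Theorem~\ref{thm-effective}]
The colors of $\Gamma$ are the admissible pairs. Player $j$ receives
$$
\eta\,S(\omega_j,\lambda_j)+\frac1{r-1}\sum_{l\ne j}\big(1-\theta\kappa(\ell_l)-\eta S^*(\omega_l)\big).
$$
This is a symmetric game, and its payoffs are rational and at least $1-\theta-2\eta>0$. Summing over the hyperedges of $H$ gives
$$
SW(c)=\vol(H)-\theta C(c)-\eta R(c).
$$
In particular $O(H)=SW(c^*)=\vol(H)$.

Only the first term of the payoff depends on the player's own color. By (A1), every report is available to her. So by \eqref{eq-score} the equilibria are exactly the honest colorings.

We have $2\epsilon=\beta_1\le\beta$. By part 1 of Lemma~\ref{lem-honest} and \eqref{eq-R}, every $H\in\HH_r$ has an equilibrium with
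$$
SW(c)\ge\vol(H)-\theta\big(C(c)+\epsilon\vol(X)\big)\ge(1-\theta\beta)\vol(H)=O(H)/\alpha .
$$
By part 2 of the lemma, for every $\delta>0$ there is a grid $G$ with $NE^+(G)\le(1/\alpha+\theta\delta)\,O(G)$. Hence $PoS(\HH_r,\Gamma)=\alpha$.
\end{proof}

In a potential game a player must also bear the effect of her label on the scores of her neighbors. She might then keep an inaccurate report, because correcting it would force her to change her label. To prevent this we let her make any report with any label, provided that she raises an alarm, and we make alarms contagious.

\begin{proof}[Proof of part 2 of Theorem~\ref{thm-effective}]
The colors of $\Gamma'$ are the {\em calm} triples $(\ell,\omega,0)$, where $(\ell,\omega)$ is admissible, and the {\em alarmed} triples $(\ell,\omega,1)$, where $\ell$ and $\omega$ are arbitrary. A calm color $a$ has cost $\kappa(a)=\kappa(\ell)$ and an alarmed color has cost $1$. The total cost $C(c)$ is defined accordingly. For colors $a_j=(\ell_j,\omega_j,z_j)$ put
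\begin{align*}
\psi(a_1,\ldots,a_r)&=\eta\sum_{j}S(\omega_j,\lambda_j)+\eta\sum_{j<l}z_jz_l,\\
g(a_j)&=1-\theta\kappa(a_j)-r\eta S^*(\omega_j)-\eta\binom r2z_j .
\end{align*}
Player $j$ receives $\psi(a_1,\ldots,a_r)+\frac1{r-1}\sum_{l\ne j}g(a_l)$. This is a symmetric game with exact potential $\psi$. Its payoffs are rational and at least $1-\theta-\eta\big(2r+\binom r2\big)>0$.

In a hyperedge with $t$ alarmed players, the terms involving the $z_j$ contribute $r\eta\binom t2-\eta\binom r2t\le0$ to the welfare. Therefore
$$
SW(c)\le\vol(H)-\theta C(c)-r\eta R(c),
$$
with equality when all vertices are calm. The calm version of $c^*$ shows that $O(H)=\vol(H)$.

\medskip
\noindent{\bf Upper Bound:}
Let $H\in\HH_{r,\Delta}\subseteq\HH_{r,D}$. Take the honest coloring $c$ with $X=\emptyset$ from Lemma~\ref{lem-honest}, and make all vertices calm. Then $R(c)=0$ by \eqref{eq-R}, and so $SW(c)\ge O(H)/\alpha$.

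Suppose that one vertex $v$ changes its color. The sum of its own scores cannot increase, by \eqref{eq-score}. No score $S(\omega_w,\lambda_{w,e})$ of another vertex can increase, since it already equals $S^*(\omega_w)$. All the products $z_jz_l$ remain zero. So the potential does not increase, and $c$ is an equilibrium.

\medskip
\noindent{\bf Lower Bound:}
Let $G\in\HH_{r,\Delta}$ be the grid from part 2 of Lemma~\ref{lem-honest}, and let $c$ be an equilibrium on $G$. A calm vertex with an alarmed neighbor would gain by raising the alarm while keeping its label and its report. Since $G$ is connected, either all vertices are alarmed or all are calm. In the first case $C(c)=\vol(G)$.

In the second case $c$ is honest. Indeed, by \eqref{eq-score}, a vertex with $\omega_v\ne\pi_v$ would gain by switching to $(\ell_v,\pi_v,1)$. So in both cases $C(c)\ge(\beta-\delta)\vol(G)$, and $NE^+(G)\le(1/\alpha+\theta\delta)\,O(G)$. As $\delta$ is arbitrary, $PoS(\HH_{r,\Delta},\Gamma')=\alpha$.
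\end{proof}

Both payoff tables are finite, and every step in their definition is effective. This completes the proof of Theorem~\ref{thm-effective}.

\section{The price of anarchy}
\label{sec:poa}

A large PoA is witnessed by just two colorings, an equilibrium and an optimum. This is why finitely many statistics are enough to determine it.

\begin{proof}[Proof of Theorem~\ref{thm-poa}]
Let $H\in\mathcal H$, let $c$ be an equilibrium, and let $c'$ be any coloring. The {\em type} of a vertex $v$ is $(c(v),c'(v))$. The {\em kind} of a hyperedge is the multiset of the types of its vertices. Let $y_P$ be the number of hyperedges of kind $P$, and let $m_t(P)$ be the multiplicity of the type $t$ in $P$. Both $SW(c)$ and $SW(c')$ are linear forms in $y$ with positive coefficients.

The {\em star} of a vertex is the pair $(t,n)$, where $t$ is its type and $n_P$ is the number of hyperedges of kind $P$ containing it. For fixed $t$, the absence of a profitable deviation from $c$ is a system of homogeneous linear inequalities in $n$. Call a star {\em stable} if it satisfies them.

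If $\mathcal H=\HH_{r,\Delta}$, there are finitely many stable stars with $1\le\sum_Pn_P\le\Delta$. The numbers $x_{t,n}$ of vertices with these stars satisfy $\sum_nn_Px_{t,n}=m_t(P)y_P$ for all $t$ and $P$. If $\mathcal H=\HH_r$, summing over the vertices of type $t$ shows that the star $\big(t,(m_t(P)y_P)_P\big)$ is stable for each $t$. In either case these conditions, together with non-negativity, define a rational polyhedral cone. The maximum of $SW(c')$ over this cone, subject to $SW(c)=1$, is the value of a linear program. It is an upper bound on the PoA.

To attain this bound, scale an optimal solution so that it is integral. In the first case take $x_{t,n}$ abstract vertices with star $(t,n)$. In the second case take one abstract vertex for each type that occurs, with the star displayed above. We can then fill the slots of $y_P$ $r$-tuples of each kind $P$ so that every abstract vertex has its prescribed star, counting occurrences with multiplicity. The tuples may coincide or repeat a vertex, and we repair this as follows.

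Assign distinct powers of two to all the slots, and let $N$ be more than twice the largest of them. For each tuple $(v_1,\ldots,v_r)$, with powers $\gamma_1,\ldots,\gamma_r$, and each $z\in\mathbb Z_N$, form the hyperedge $\{(v_j,z+\gamma_j):1\le j\le r\}$. The differences of distinct assigned powers are non-zero and pairwise distinct modulo $N$. So these hyperedges are distinct $r$-sets. Each vertex $(v,z)$ has the star of $v$. We obtain a member of $\mathcal H$, an equilibrium and a coloring that attain the bound.

Finally, let $a\ge b$ be positive integers. Take two colors, and pay a player $a$ if all the other players choose the first color and $b$ otherwise. Every coloring is an equilibrium, and the PoA is $a/b$.
\end{proof}

\section{Discussion and Open Problems}
\label{sec:discussion}

In our two settings, the possible prices of anarchy are the rationals in $[1,\infty)$, and the possible prices of stability are the lower semicomputable reals in $[1,\infty)$. The lower bounds in Theorem~\ref{thm-effective} use only grids. So the same games have the same PoS on every subfamily that contains the grids. For $r=2$ the grids are planar, and therefore Theorems~\ref{thm-values} and~\ref{thm-effective} remain true when only planar graphs are considered.

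Our arguments leave the following cases open:
\begin{itemize}
\item
{\em Potential games with unbounded degree.} The certificate of large degree relies on players being indifferent to their own names. In a potential game, a name that matters to a neighbor also matters to its owner. We do not know whether $PoS(\HH_r,\Gamma)$ is computable when $\Gamma$ has an exact potential.
\item
{\em Clustering games.} Our colors carry information, so the games are not invariant under renaming colors. For $r=2$ such invariance gives the two players of an edge equal payoffs, and the PoS is $1$. Is the PoS of the hypergraphical clustering games of \cite{SS17} computable when $r$ is arbitrary?
\item
{\em Few colors.} The games we construct have an enormous number of colors. Is the PoS always computable, or even algebraic, when there are only two?
\item
{\em Other equilibrium notions.} Our good equilibria involve ties, and our lower bound uses the fact that players do not randomize. We do not know the possible values of the PoS with respect to strict or mixed equilibria.
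\end{itemize}

\end{document}
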